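# On the minimax price of anticipation in stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Summary.** Adjusting for anticipation in a stepped wedge cluster randomized trial inflates the variance of the treatment effect estimator. We determine how much of this cost is unavoidable when the investigator chooses both the estimator and what each cluster is told about its adoption date. We assume Gaussian outcomes with known covariance, a constant treatment effect, and equal allocation to $Q$ sequences. Anticipation may be any function of what a cluster knows, provided that it vanishes whenever the cluster can rule out starting within $\ell$ periods.

With random walk errors, $\ell=1$ and even $Q\ge4$, the existing adjusted estimator more than doubles the variance. Disclosing only the parity of the adoption date reduces the inflation to $1+(\log Q)/Q+O(1/Q)$, and its efficiency is optimal to within $1/\{Q(Q-1)\}$. Under discrete time decay, we find the sharp limiting cost as $Q\to\infty$, both for $\ell=1$ with fixed parameters and for long anticipation in a trial of fixed duration. Under exchangeable correlation with $\ell=1$, more than two thirds of the precision lost by the existing estimator is unavoidable, and this constant is sharp.

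## 1 Introduction

A stepped wedge cluster randomized trial (SW-CRT) moves clusters from control to treatment at randomized dates.[1] Clusters usually need time to prepare, and their outcomes can change once they know that a start is near. Wang et al.[2] showed that this anticipation biases the Hussey and Hughes (HH) and exposure time indicator (ETI) estimators. They added an anticipation indicator to each model, obtaining the HH-ANT and ETI-ANT models, and derived the resulting variances under exchangeable correlation. For HH-ANT they reported variance inflation of about 10% to 90%. They left decaying correlation and a detailed treatment of higher-order anticipation open.

Earlier design work explains why the adjustment is expensive. Cells next to the treatment switch are among the most informative,[3] which matters when implementation periods are excluded[4] and when correlation decays over time.[5,6] Hooper and Girling[7] recently studied which cells to observe. In econometrics, Malani and Reif[8] modeled outcomes through expectations of future treatment, Callaway and Sant'Anna[9] allowed anticipation within a known window, and Fenaroli[10] derived sensitivity bounds. Piccininni et al.[11] separated the decision to treat from its implementation and observed that an experiment could vary the two separately.

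That observation suggests a design choice. A cluster can be given a shortlist of possible dates and asked to be ready for each. Some of its alerts are then false alarms, during which it anticipates exactly as a cluster that is about to start does. The treatment schedule itself is unchanged. To our knowledge, the best precision attainable in this way has not been determined.

In this article, we derive lower bounds on the worst-case mean squared error that hold for all disclosure schemes and all estimators, and we construct matching schemes. Under decaying correlation, false alarms can remove most of the cost of HH-ANT while allowing a much larger class of anticipation effects. Under exchangeable correlation, they remove less than one third of the precision loss from first-order anticipation. The constructions require anticipation to stop once a false alarm has passed.

Several tools are borrowed. Treating disclosure as a design variable comes from information design,[12] and the predictability of allocations was studied by Blackwell and Hodges.[13] Our lower bounds use the hardest one-dimensional subproblem method.[14] One of our estimators compares adopters with clusters not yet treated,[9,15] using risk-set weights of log-rank type.

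Section 2 gives the setting. Sections 3 and 4 treat decaying and exchangeable correlation, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Setting, disclosure schemes, and model formulation

### 2.1 Setting and notation

A standard SW-CRT has $Q\ge3$ sequences, $J=Q+1$ periods, and $I$ clusters, with $I/Q$ clusters randomized to each sequence. There are $K$ individuals per cluster-period. A cluster in sequence $q$ has treatment indicator $Z_j=1(j>q)$. The anticipation indicator of order $\ell\ge1$ in Wang et al.[2] is $A_j=1(j\le q<j+\ell)$. We omit the cluster index when describing a single cluster, so that $q$ is uniform on $\{1,\dots,Q\}$.

### 2.2 Disclosure schemes

A *disclosure scheme* $S$ is a randomized rule for sending messages to clusters over time. Messages come from a finite set and may depend on the whole allocation. They do not depend on outcomes, and cluster labels are treated symmetrically. Let $\mathcal F_j$ be the information a cluster holds at the start of period $j$: its messages so far and $Z_1,\dots,Z_j$. The cluster is **on alert** in period $j$ if
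$$\Pr(j\le q<j+\ell\mid\mathcal F_j)>0 .$$
Almost surely, it is on alert whenever $A_j=1$, and never after adoption. Table 1 gives an example.

**Table 1.** Parity disclosure with $Q=4$ and $\ell=1$. Each cluster is told at the outset whether $q$ is odd or even.

| Sequence | Period 1 | Period 2 | Period 3 | Period 4 | Period 5 |
|---|---|---|---|---|---|
| 1 | alert | treated | treated | treated | treated |
| 2 | control | alert | treated | treated | treated |
| 3 | alert | control | alert | treated | treated |
| 4 | control | alert | control | alert | treated |

### 2.3 Model formulation

The cluster-period means follow
$$Y_{ij}=\beta_j+\delta Z_{ij}+a_{ij}+e_{ij}. \tag{1}$$
The error vectors are independent $N(0,V)$, independent of the allocation and messages, and $V$ is known. The *response* $a_j$ is an unknown $\mathcal F_j$-measurable function, common to all clusters, that is zero when the cluster is not on alert. We make no assumption about its size, sign or form.

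Under full disclosure, (1) contains the HH-ANT model $a_j=\gamma A_j$. Under complete concealment, every untreated cluster is always on alert. The response $a_j=1-Z_j$ is then allowed, and $\delta$ is not identified.

Define the minimax precision per cluster by
$$\Pi(S)=\Big\{I\inf_{\hat\delta}\sup_{\delta,\beta,a}\mathbb E(\hat\delta-\delta)^2\Big\}^{-1},\qquad \Pi^*=\sup_{I,S}\Pi(S).$$
Estimators may be biased or nonlinear and may use all messages. Writing $\|x\|^2=x'V^{-1}x$, our benchmarks are the generalized least squares precisions
$$\Pi^{\rm HH}=\mathbb E\|Z-\mathbb EZ\|^2,\qquad \Pi^{\text{HH-ANT}}=\min_\gamma\mathbb E\|Z+\gamma A-\mathbb E(Z+\gamma A)\|^2 .$$
Each benchmark is evaluated in its own smaller model with the correct covariance.

## 3 Minimax precision under decaying correlation

Put $\nu=\sigma^2/K$. The discrete time decay model[5] has
$$V=\tau^2R+\nu\,\mathrm{Id},\qquad R_{jk}=r^{|j-k|},\qquad 0<r<1,\quad \tau^2,\nu>0. \tag{2}$$

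### 3.1 Correlation structure: random walk

We begin with the limit of (2) in which $K\to\infty$ and then $r\to1$. The errors have independent $N(0,s^2)$ increments, and each cluster has an unknown intercept, which we include in the supremum defining $\Pi(S)$. Here $\|x\|^2=s^{-2}\sum_k(x_{k+1}-x_k)^2$. Let $H_m=\sum_{i=1}^m1/i$.

**Theorem 1.** *Consider a standard SW-CRT with random walk errors, $\ell=1$, and even $Q\ge4$. Then*
$$\frac{\Pi^{\text{HH-ANT}}}{\Pi^{\rm HH}}=\frac{Q^2-Q-1}{Q(2Q+1)}<\frac12,$$
*whereas*
$$1-\frac{H_{Q/2}}{Q-1}\ \le\ \frac{\Pi^*}{\Pi^{\rm HH}}\ \le\ 1-\frac{H_{Q/2}}{Q-1}+\frac1{Q(Q-1)} .$$
*For every $I$ divisible by $Q$, parity disclosure with an explicit linear estimator achieves at least the left side. This estimator is unbiased for every response in (1).*

The inflation of HH-ANT therefore stays above two however many periods are added, while the inflation under parity disclosure tends to one. Table 2 shows that the gain appears in small designs. With eight sequences, parity disclosure cuts the variance by at least 42%, and no scheme or estimator can reduce it by a further 3%.

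**Table 2.** Variance inflation relative to HH, computed from Theorem 1 and rounded.

| $Q$ | 4 | 6 | 8 | 12 | 32 |
|---|---|---|---|---|---|
| HH-ANT | 3.27 | 2.69 | 2.47 | 2.29 | 2.10 |
| Parity disclosure, upper bound | 2.00 | 1.58 | 1.42 | 1.29 | 1.12 |
| All schemes and estimators, lower bound | 1.71 | 1.50 | 1.39 | 1.27 | 1.12 |

### 3.2 Correlation structure: fixed decay per period

We next keep all parameters of (2) fixed. Define
$$g(\omega)=\nu+\frac{\tau^2(1-r^2)}{1-2r\cos\omega+r^2},\qquad p=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{g(\omega)},\qquad \psi=\frac1{p\,g(0)}\in(0,1).$$

**Theorem 2.** *Consider standard SW-CRTs with covariance (2), $\ell=1$, and fixed $(r,\tau^2,\nu)$. As $Q\to\infty$, we have $\Pi^{\rm HH}-\Pi^{\text{HH-ANT}}\to p/4$ and*
$$\frac{\Pi^{\rm HH}-\Pi^*}{\Pi^{\rm HH}-\Pi^{\text{HH-ANT}}}\ \longrightarrow\ C(\psi)=\begin{cases}4\psi(1-\psi),&\psi\le1/3,\\[4pt] 1+\dfrac{\psi^2}{3}-\dfrac{(1-\psi)^3}{6\psi},&\psi>1/3.\end{cases}$$

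Thus $C(\psi)$ is the unavoidable loss relative to that of HH-ANT. For $\tau^2=0.02$, $\sigma^2=1$ and $K=100$, close to the simulation values of Wang et al.,[2] it is 0.33 when $r=0.8$ and 0.14 when $r=0.9$. For weak correlation it can exceed one, because (1) is a larger model than HH-ANT.

In the scheme attaining this limit, an alert in period $j$ is followed by adoption with probability about $\min[1,\,2\psi j/\{(1-\psi)Q\}]$. Since $\Pi^{\rm HH}$ grows linearly in $Q$ here, both losses are of relative order $1/Q$.

### 3.3 Correlation structure: fixed decay over the trial

The loss is of constant relative order when the trial duration and the preparation time are fixed and the periods become short. This setting corresponds to continuous-time decay.[6]

**Theorem 3.** *Consider standard SW-CRTs with covariance (2) and $r=e^{-\lambda/Q}$. Fix $\lambda,\tau^2,\sigma^2>0$, and let $K\ge1$ depend arbitrarily on $Q$. If $Q\to\infty$ and $\ell/Q\to\alpha\in[0,1)$, then*
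$$\frac{\Pi^*}{\Pi^{\rm HH}}\longrightarrow G(\alpha)=1-\int_0^1\frac{dt}{\lceil t/\alpha\rceil},\qquad G(0)=1 .$$
*For any $I$ divisible by $Q$, the limit is attained by disclosing $q$ modulo $\ell+\lceil Q^{2/3}\rceil$. If $\alpha>0$, full disclosure has $\Pi(S)/\Pi^{\rm HH}\to0$, and $\limsup\Pi^{\text{HH-ANT}}/\Pi^{\rm HH}\le1/2$.*

In particular, $G(1/m)=1-H_m/m$. If preparation takes one tenth of the trial, shortlists retain 71% of the precision available without anticipation, and nothing can retain more. HH-ANT retains at most 50% even when anticipation is known to be constant over its window.

The gain over full disclosure in model (1) is unbounded. A cluster that knows its date can approach the treated level gradually, leaving no jump to detect. At a shortlisted date, the jumps of adopters and non-adopters still differ by $\delta$ in expectation.

## 4 Minimax precision under exchangeable correlation

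We now take $V=\nu\,\mathrm{Id}+\tau^2\mathbf 1\mathbf 1'$ with $\tau^2,\nu>0$, as in Wang et al.[2] The next bound also covers unequal allocation and the ETI structure, in which $\delta Z_j$ becomes $\delta(j-q)Z_j$ and the estimand is the time-averaged effect $Q^{-1}\sum_s\delta(s)$.

**Theorem 4.** *Assume exchangeable correlation. Take any $\ell$ and any allocation for which the estimand is estimable in the HH-ANT (respectively ETI-ANT) model. Under every disclosure scheme, every estimator has worst-case mean squared error at least the HH-ANT (respectively ETI-ANT) generalized least squares variance, evaluated with $\tau^2$ replaced by*
$$\frac{\tau^2\nu}{\nu+\ell\tau^2}.$$
*In particular, for a standard SW-CRT with a constant effect and $\ell=1$,*
$$\frac{\Pi^{\rm HH}-\Pi^*}{\Pi^{\rm HH}-\Pi^{\text{HH-ANT}}}\ \ge\ 1-\frac{Q}{3(Q+2)}\ >\ \frac23 . \tag{3}$$

The substitution has the same effect as adding $\ell$ anticipation-free baseline periods. Disclosure is therefore worth at most that many extra periods. The bound holds even if the response is known to be proportional to $\mathbb E(A_j\mid\mathcal F_j)$, as in a linear expectations model.[8]

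**Theorem 5.** *Consider standard SW-CRTs with exchangeable correlation, a constant effect, $\ell=1$, and fixed $(\tau^2,\nu)$. As $Q\to\infty$ through odd values, the ratio in (3) tends to $2/3$.*

## 5 Concluding remarks

Our study has two main findings. First, the exchangeable variance formulas of Wang et al.[2] give lower bounds for all schemes and estimators after one substitution, and the resulting constant $2/3$ is sharp. Second, this near-optimality does not extend to decaying correlation, where the variance can be improved by a factor approaching two in Theorem 1 and by an unbounded factor in Theorem 3.

There are several limitations. First, the constructions assume that anticipation stops when an alert ends. This may suit heightened attention or temporary staffing, but not training whose effects persist. The lower bounds on error remain valid in any larger model.

Second, optimality is proved for Gaussian errors with known covariance, although the constructed estimators are unbiased for any mean-zero errors. Third, the schemes in Theorems 2 and 5 use many clusters per sequence, whereas those in Theorems 1 and 3 need only one. Finally, for exposure-time effects we prove only the bound in Theorem 4 and do not establish its sharpness.

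## Appendix A. General bounds

Call a scheme *balanced* if the empirical distribution of sequences and message histories across clusters is nonrandom. Any single-cluster law with rational probabilities can be balanced for a suitable $I$, by randomly permuting a list with those frequencies. Call a weight vector $w$, depending on a cluster's sequence and messages, *valid* if
$$\mathbb Ew=0,\qquad \mathbb E(w_j\mid\mathcal F_j)=0\ \text{ on alert in period } j .$$

**Lemma 1.**

*(i) For every scheme, response $a$, and fixed vector $b$, we have $\Pi(S)\le\mathbb E\|Z+a-b\|^2$.*

*(ii) If $S$ is balanced, $w$ is valid, and $\mathbb Ew'Z\ne0$, then $\sum_iw_i'Y_i/(I\,\mathbb Ew'Z)$ is unbiased, with precision per cluster $(\mathbb Ew'Z)^2/\mathbb Ew'Vw$.*

*(iii) Let $x=Z+a-\mathbb E(Z+a)$ for a response $a$. If $S$ is balanced and $V^{-1}x-\xi$ is valid, then $\Pi(S)\ge\mathbb E\|x\|^2-\mathbb E\xi'V\xi$.*

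*Proof.* For (i), restrict the parameters to $t(1,-b,a)$, so that cluster $i$ has mean $tx_i$ with $x_i=Z_i+a_i-b$. Under the prior $t\sim N(0,\kappa)$, Jensen's inequality bounds the Bayes risk:
$$\mathbb E\Big(\kappa^{-1}+\sum_i\|x_i\|^2\Big)^{-1}\ge\big(\kappa^{-1}+I\,\mathbb E\|x_1\|^2\big)^{-1}.$$
Let $\kappa\to\infty$.

For (ii), balance and validity show that $I^{-1}\sum_iw_i'Y_i$ has mean $\delta\,\mathbb Ew'Z$ and variance $I^{-1}\mathbb Ew'Vw$, conditionally on the randomization.

For (iii), put $w=V^{-1}x-\xi$. Part (ii) implies $\Pi(S)\ge2\mathbb Ew'Z-\mathbb Ew'Vw$, which is trivial if $\mathbb Ew'Z=0$. Validity gives $\mathbb Ew'Z=\mathbb Ew'x$, and expanding proves the claim. ∎

In the random walk model, (i) follows by also giving the intercepts independent normal priors whose variance tends to infinity. Part (ii) applies when $\sum_jw_j=0$.

We will need to turn a mean-zero vector $y$ into a valid one. Let $\mathcal E_j$ be the alert event, with $\Pr(\mathcal E_j)<1$, and set
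$$\bar y_j=1_{\mathcal E_j}\mathbb E(y_j\mid\mathcal F_j),\qquad (Ty)_j=\bar y_j-1_{\mathcal E_j^c}\frac{\mathbb E\bar y_j}{\Pr(\mathcal E_j^c)}. \tag{4}$$
Then $y-Ty$ is valid. Below, $\Delta x_k=x_{k+1}-x_k$, $N_j=1(q=j)$, and $h_j=\mathbb E(N_j\mid\mathcal F_j)$.

## Appendix B. Proofs for decaying correlation

### B.1 Proof of Theorem 1

Take $s=1$, and put $H=H_{Q/2}$ and $\mu=(Q-1-H)/Q$. Since $\Delta Z_k=N_k$ and $\Delta A_k=N_{k+1}-N_k$, we have $\Pi^{\rm HH}=(Q-1)/Q$ and
$$\sum_k\mathrm{Cov}(\Delta Z_k,\Delta A_k)=-\Big(1+\frac1Q\Big)\Pi^{\rm HH},\qquad \sum_k\mathrm{Var}(\Delta A_k)=\Big(2+\frac1Q\Big)\Pi^{\rm HH}.$$
Minimizing over $\gamma$ gives the HH-ANT formula.

For $j\le Q$, let $n_j=\lceil(Q-j+1)/2\rceil$ and $f_j=1/(2n_j)$. The sequence $f$ is nondecreasing, with $f_1=1/Q$, $f_Q=1/2$ and $\sum_jf_j=H$.

*Bound for all schemes.* Take $a_j=f_j$ on alert. A maximal run of alerts from period $c\ge2$ to period $d$ contributes
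$$f_c^2+\sum_{c\le k<d}(\Delta f_k)^2+f_d^2\le2f_d^2$$
to $\sum_k(\Delta a_k)^2$. A run starting in period 1 contributes at most $2f_d^2-f_1^2$. Run ends are at least two periods apart, and the last is $q$. Hence
$$\sum_k(\Delta a_k)^2\le2\sum_{j\le q,\ j\equiv q}f_j^2-\frac{a_1}Q,$$
where congruence is modulo 2. Choose $b$ with $\Delta b_k=1/Q$. Then
$$\|Z+a-b\|^2=1-2f_q+\sum_k(\Delta a_k)^2-\frac1Q+\frac{2a_1}Q\le1-\frac1Q-2f_q+2\sum_{j\le q,\ j\equiv q}f_j^2+\frac1{Q^2}.$$
We have $\mathbb Ef_q=H/Q$, and the last sum has mean $\sum_jn_jf_j^2/Q=H/(2Q)$. Lemma 1(i) gives $\Pi(S)\le\mu+Q^{-2}$.

*Construction.* Parity disclosure is balanced. Put $a_j=f_j1(j\le q,\ j\equiv q)$ and define $w'Y=\sum_{k=1}^Qu_k\Delta Y_k$, where
$$u_k=N_k+\Delta a_k-\frac1Q\quad(k<Q),\qquad u_Q=\frac{Q-2}{2(Q-1)}\Big(N_Q-\frac1Q\Big).$$
Thus $w_j=u_{j-1}-u_j$, with $u_0=u_J=0$. Since $\mathbb Ea_j=1/(2Q)$ for $j\le Q$, we have $\mathbb Ew=0$. On alert in period $j$, we have $h_j=2f_j$, and the adjacent periods are not alerts. Therefore
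$$u_{j-1}=f_j-1/Q=\mathbb E(u_j\mid\mathcal F_j),$$
including at $j=1$ and $j=Q$. So $w$ is valid.

Next, $\mathbb Ew'Z=\mathbb Eu_q=\mathbb E(1-f_q-1/Q)=\mu$. For $k<Q$,
$$\mathbb Eu_k^2=\frac{1-3f_k/2+f_{k+1}/2}{Q}-\frac1{Q^2}.$$
These terms sum to $\mu-(Q-2)/(4Q^2)$, while $\mathbb Eu_Q^2\le(Q-2)/(4Q^2)$. Thus $\mathbb Ew'Vw\le\mu$, and Lemma 1(ii) gives precision at least $\mu$. Dividing both bounds by $\Pi^{\rm HH}$ completes the proof. ∎

### B.2 Proof of Theorem 2

Write
$$P=V^{-1}=\nu^{-1}\{\mathrm{Id}-(\mathrm{Id}+\nu\tau^{-2}R^{-1})^{-1}\}.$$
The matrix $\mathrm{Id}+\nu\tau^{-2}R^{-1}$ is tridiagonal, has nonpositive off-diagonal entries, and is strictly diagonally dominant uniformly in $Q$. Its Neumann series shows that $P_{jk}\le0$ for $j\ne k$ and that $|P_{jk}|$ decays geometrically in $|j-k|$, uniformly in $Q$. It also shows that $P_{j,j+d}$ tends to the $d$th Fourier coefficient $p_d$ of $1/g$ as $\min(j,J-j)\to\infty$. These coefficients satisfy
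$$p_0=p,\qquad \sum_dp_d=p\psi,\qquad \sum_{d\ge1}p_d=-p(1-\psi)/2 .$$

Fix $\varepsilon\in(0,1/2)$, call $\varepsilon Q\le j\le(1-\varepsilon)Q$ the *bulk*, and put $w^\circ=P(Z-\mathbb EZ)$. Its entries are uniformly bounded. Since $\mathbb EZ_j=(j-1)/Q$, uniformly for bulk periods $j\le q$,
$$-w_j^\circ\ge p\{\psi j/Q+(1-\psi)N_j/2\}-o(1). \tag{5}$$
Equality holds up to $o(1)$ if $q=j$ or $q-j\to\infty$. For any response $a$ and $x=Z+a-\mathbb E(Z+a)$,
$$\mathbb E\|x\|^2=\Pi^{\rm HH}+2\mathbb Ea'w^\circ+\mathbb E\|a\|^2-\|\mathbb Ea\|^2. \tag{6}$$
Because $\varepsilon$ is arbitrary, $\mathbb EN'w^\circ\to-p/2$ and $\mathbb E\|N\|^2\to p$. Also $\|\mathbb EN\|^2\to0$. Taking $a=\gamma N$ in (6) and minimizing shows that the HH-ANT loss tends to $p/4$.

Define
$$c(t)=\inf_{0<h\le1}\frac{\{\psi t+(1-\psi)h/2\}^2}{h}.$$
For $t>0$ the minimizer is $h^*(t)=\min\{1,2\psi t/(1-\psi)\}$. Direct integration gives $\int_0^1c=C(\psi)/4$.

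*Bound for all schemes.* On alerts in the bulk, take
$$a_j=\psi j/Q+(1-\psi)h_j/2, \tag{7}$$
and set $a_j=0$ elsewhere. The nonzero values are at least $\psi\varepsilon$, so (5) gives $\mathbb Ea'w^\circ\le-\{p-o(1)\}\mathbb E\sum_ja_j^2$. Since $a\ge0$ and $P$ has nonpositive off-diagonal entries, $\|a\|^2\le\{p+o(1)\}\sum_ja_j^2$. In the bulk, $a_j^2\ge h_jc(j/Q)$ and $\mathbb Eh_j=1/Q$. Lemma 1(i) and (6) now give, uniformly over schemes,
$$\Pi^{\rm HH}-\Pi(S)\ge p\int_\varepsilon^{1-\varepsilon}c(t)\,dt-o(1).$$

*Construction.* Fix an integer $n$ and let $M=\lfloor\sqrt Q\rfloor$. Divide the bulk into blocks of $nM$ consecutive sequences, leaving fewer than $nM$ over. Divide each block into $M$ chains $k_1<\dots<k_n$ with spacing $M$. Sequences outside the blocks are disclosed exactly.

For each chain, choose a rational $\eta\in(0,1]$ within $1/Q$ of $h^*(k_1/Q)$. A cluster with $q=k_i$ is told its chain and $\max(1,i-U)$, where $\Pr(U=u)=\eta(1-\eta)^u$ for $u\ge0$. Given the message $m$, the probability of index $i\ge m$ is proportional to $(1-\eta)^{i-m}$. Hence, on alert in period $j=k_i$,
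$$h_j=\frac{\eta}{1-(1-\eta)^{n-i+1}}.$$
This value is nonrandom, so the alert has probability $1/(Qh_j)\le n/Q$. All probabilities are rational, and we balance the scheme.

Use (7) on all alerts. A cluster has at most $n$ alerts, at least $M$ periods apart, and $\mathbb Ea_j=O(1/Q)$. The equality case of (5) therefore gives, on alerts in the bulk,
$$\mathbb E(w_j^\circ\mid\mathcal F_j)=-pa_j+o(1),\qquad (Pa)_j=pa_j+o(1),\qquad \mathbb E\{(Px)_j\mid\mathcal F_j\}=o(1).$$
The expected number of alerts outside the bulk is $O(\varepsilon)$, and there these quantities are bounded independently of $n$.

Set $\xi=T(Px)$. Since $V$ has bounded operator norm, $\mathbb E\xi'V\xi=O(\varepsilon)+o(1)$. Lemma 1(iii) and (6) yield
$$\Pi^{\rm HH}-\Pi(S)\le p\,\mathbb E\sum_ja_j^2+O(\varepsilon)+o(1).$$
Here $\mathbb E\sum_ja_j^2$ is the average over $j$ of $\{\psi j/Q+(1-\psi)h_j/2\}^2/h_j$, using the value of $h_j$ on alert. For fixed $\varepsilon$, $\eta$ is bounded away from zero, and $h_{k_i}-\eta$ decays geometrically in $n-i$. Letting $Q\to\infty$, then $n\to\infty$, then $\varepsilon\to0$ makes the average tend to $\int_0^1c$. The two bounds match. ∎

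### B.3 Proof of Theorem 3

Put $s^2=\tau^2(1-r^2)/r$, which is of exact order $1/Q$. Define $\zeta\in(0,1)$ and $\iota$ by
$$\frac{(1-\zeta)^2}{\zeta}=\frac{s^2}\nu,\qquad \iota=\frac{1-\zeta}{(1+\zeta)s^2}.$$
Since $\nu\le\sigma^2$, we have $1-\zeta\ge c_0Q^{-1/2}$ for a constant $c_0>0$. In particular $\iota\to\infty$.

**Lemma 2.** *Fix $\varepsilon>0$. Suppose $x_j=x_j^0+\sum_ic_i1(j>k_i)$, where the $k_i\in\{1,\dots,Q\}$ are at least $\varepsilon Q$ apart, and $|c_i|$, $|x_j^0|$ and $Q|\Delta x_j^0|$ are bounded. Then, uniformly,*
$$\|x\|^2\le\iota\Big\{\sum_ic_i^2+o(1)\Big\}.$$

*Proof.* We use the identity
$$\|x\|^2=\min_y\Big\{\tau^{-2}y'R^{-1}y+\nu^{-1}\sum_j(x_j-y_j)^2\Big\}.$$
The tridiagonal form of $R^{-1}$ gives
$$(1-r^2)\,y'R^{-1}y=r\sum_k(\Delta y_k)^2+(1-r)^2\sum_{1<j<J}y_j^2+(1-r)(y_1^2+y_J^2).$$
So $\tau^{-2}y'R^{-1}y=s^{-2}\sum_k(\Delta y_k)^2+O(1)$ for bounded $y$. Choosing $y=x^0$ shows that $\|x^0\|^2=O(1)$.

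For a unit step at $k$, choose $y$ rising from 0 to 1 with $\Delta y_{k+d}=\zeta^{|d|}(1-\zeta)/(1+\zeta)$. On each side of the step, the residuals have magnitudes $\zeta^d/(1+\zeta)$ for $d\ge1$. Summing over all integers, the two sums of squares total
$$\frac{(1-\zeta)^2(1+\zeta^2)}{(1+\zeta)^2(1-\zeta^2)s^2}+\frac{2\zeta^2}{(1+\zeta)^2(1-\zeta^2)\nu}=\iota .$$
For several steps, add these choices. Since $\zeta/\nu\le s^{-2}$, the cross terms are $O(Q^2\zeta^{\varepsilon Q})=o(1)$. The triangle inequality finishes the proof. ∎

*Construction.* Let $B=\lceil Q^{2/3}\rceil$ and $L=\ell+B$. Disclose $q$ modulo $L$, which is a balanced scheme. For $B\le k\le Q-B$, put $n_k=\lceil(Q-k+1)/L\rceil$ and
$$D_k=1(q\ge k,\ q\equiv k \bmod L)\Big(N_k-\frac1{n_k}\Big),\qquad v_k'Y=\sum_{|d|<B}\frac{\zeta^{|d|}-\zeta^B}{1-\zeta^B}\,\Delta Y_{k+d}.$$
Set $w=\sum_kD_kv_k$.

The $D_k$ are martingale differences with $\mathbb E(D_k\mid\mathcal F_j)=0$ for $j\le k$. Now suppose $k<j\le k+B$ and $D_k\ne0$. The cluster is either treated or knows that $q\ge k+L\ge j+\ell$, so it is not on alert. Since $v_k$ vanishes after period $k+B$, $w$ is valid.

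On $D_k\ne0$ we have $v_k'Z=N_k$. Also $\mathbb ED_kN_k=\mathbb ED_k^2=(1-1/n_k)/Q$. By bounded convergence,
$$\mu:=\mathbb Ew'Z=\sum_k\mathbb ED_k^2\longrightarrow G(\alpha).$$
The increments of the autoregressive component have spectrum
$$\frac{\tau^2(1-r^2)|1-e^{i\omega}|^2}{(1-r)^2+r|1-e^{i\omega}|^2}\le s^2 .$$
Therefore
$$(1-\zeta^B)^2\,v_k'Vv_k\le\frac{s^2(1+\zeta^2)+2\nu(1-\zeta)^2}{1-\zeta^2}=\frac1\iota .$$
The $D_k$ are orthogonal and $\zeta^B\to0$, so Lemma 1(ii) gives $\Pi(S)\ge\iota\{G(\alpha)-o(1)\}$.

Applying this with $\ell=1$, and using $\Pi(S)\le\Pi^{\rm HH}$ from Lemma 1(i), gives $\Pi^{\rm HH}\ge\iota\{1-o(1)\}$. Lemma 2 gives $\Pi^{\rm HH}\le\mathbb E\|Z\|^2\le\iota\{1+o(1)\}$. Thus $\Pi^{\rm HH}/\iota\to1$, and the case $\alpha=0$ is proved.

*Bound for all schemes.* Let $0<\alpha'<\alpha''<\alpha$. Choose a nondecreasing Lipschitz function $f:[0,1]\to[0,1]$. Let $\chi$ be 0 below $\alpha'$, 1 above $\alpha''$, and linear in between. On alert, let $m_j$ be the length so far of the current run of alerts, with $m_j=\infty$ if the run began in period 1. Then
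$$a_j=f(j/Q)\,\chi(m_j/Q)$$
is a response.

The last run ends at $q$, and it either starts in period 1 or has length at least $\ell$. So $a_q=f(q/Q)$ for large $Q$. The increments of $Z+a$ are $O(1/Q)$ except at run ends, and the jump at $q$ is $1-f(q/Q)$.

An earlier run ends in a nonzero jump only if it started in period 1 or lasted more than $\alpha'Q$ periods. The jumps are thus at least $\alpha'Q$ apart, and the $i$th jump before $q$ has magnitude at most $f(q/Q-i\alpha')$. Lemmas 1(i) and 2 give, uniformly over schemes,
$$\frac{\Pi(S)}\iota\le\int_0^1(1-f)^2+\sum_{1\le i<1/\alpha'}\int_0^{1-i\alpha'}f^2+o(1)=\int_0^1\{1-2f(t)+n(t)f(t)^2\}\,dt+o(1),$$
where $n(t)=\lceil(1-t)/\alpha'\rceil$. Let $f$ approach the nondecreasing function $1/n$ in mean square, and then let $\alpha'\uparrow\alpha$. The integral tends to $G(\alpha)$.

*Benchmarks.* Under full disclosure, take $a_j=\{1-(q-j)/\ell\}A_j$. All increments of $Z+a$ are at most $1/\ell$, so Lemmas 1(i) and 2 give $\Pi(S)=o(\iota)$. Finally, $Z+A/2$ has at most two jumps, each of size $1/2$ and $\ell$ periods apart. Hence $\Pi^{\text{HH-ANT}}\le\iota\{1/2+o(1)\}$. ∎

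## Appendix C. Proofs for exchangeable correlation

Rescale so that $\nu=1$. Then
$$\|x\|^2=\|x\|_\theta^2:=\sum_jx_j^2-\theta\Big(\sum_jx_j\Big)^2,\qquad \theta=\frac1{J+\tau^{-2}}.$$
The substitution in Theorem 4 replaces $\theta$ by $\theta_\ell=\theta/(1+\ell\theta)$.

### C.1 Proof of Theorem 4

Let $X$ be a treatment mean vector whose estimand equals one. Thus $X=Z$ for HH, and $X_j=\delta(j-q)Z_j$ with $Q^{-1}\sum_s\delta(s)=1$ for ETI. For any $\gamma$ and $b$, define
$$x^\circ=X+\gamma A-b,\qquad x_j=\mathbb E(x_j^\circ\mid\mathcal F_j),\qquad d=x^\circ-x .$$
Since $X_j$ is $\mathcal F_j$-measurable, $x=X+a-b$ for the response $a_j=\gamma\,\mathbb E(A_j\mid\mathcal F_j)$.

We have $\mathbb E(d_j\mid\mathcal F_j)=0$, and $d_j$ is $\mathcal F_k$-measurable for $k\ge j+\ell$. The $d_j$ are therefore orthogonal within each residue class modulo $\ell$. With $D=\sum_jd_j$, the Cauchy–Schwarz inequality gives $\mathbb ED^2\le\ell\sum_j\mathbb Ed_j^2$.

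Put $W=\sum_jx_j^\circ$. Since $\mathbb Ex_j^2=\mathbb E(x_j^\circ)^2-\mathbb Ed_j^2$,
$$\mathbb E\|x\|_\theta^2\le\mathbb E\Big\{\sum_j(x_j^\circ)^2-\frac{D^2}\ell-\theta(W-D)^2\Big\}\le\mathbb E\|x^\circ\|_{\theta_\ell}^2 .$$
The last step uses $D^2/\ell+\theta(W-D)^2\ge\theta_\ell W^2$.

The proof of Lemma 1(i) applies with $X$ in place of $Z$ and any law of $q$. The worst-case error is therefore at least
$$\Big\{I\min_{X,\gamma,b}\mathbb E\|x^\circ\|_{\theta_\ell}^2\Big\}^{-1},$$
which is the stated generalized least squares variance.

For the standard design with $\ell=1$, direct calculation gives
$$\mathbb E\|Z+\gamma A-\mathbb E(Z+\gamma A)\|_\theta^2=\frac{Q^2-1}{6Q}+(\gamma^2-\gamma)\frac{Q-1}Q-\theta\,\frac{Q^2-1}{12}.$$
Hence $\Pi^{\rm HH}-\Pi^{\text{HH-ANT}}=(Q-1)/(4Q)$. Since $\theta\le1/(Q+1)$,
$$\Pi^*-\Pi^{\text{HH-ANT}}\le\frac{\theta^2}{1+\theta}\,\frac{Q^2-1}{12}\le\frac{Q-1}{12(Q+2)} .$$
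Taking the ratio proves (3). ∎

### C.2 Proof of Theorem 5

Write $Q=2n-1$. Give each cluster one of $Q$ equally likely tickets: *open* tickets $k=1,\dots,n$ and *sealed* tickets $k=1,\dots,n-1$. Its sequence is $k$ or $k+n$. The probability of $q=k$ is $k/n$ for an open ticket and $1-k/n$ for a sealed one. Then $q$ is uniform, and the scheme can be balanced when $nQ$ divides $I$.

Each cluster learns the type of its ticket at the outset. It learns $k$ at the outset if the ticket is open, and just after period $k$ if it is sealed. There are three kinds of alert:

- An open ticket in period $k$ has $h_k=k/n$.
- A sealed ticket in period $j\le k$ has $h_j=(1-j/n)/(n-j)=1/n$.
- Either ticket with $q=k+n$ has $h_{k+n}=1$.

It follows that
$$\sum_jh_j=q/n,\qquad \mathbb E(q\mid\mathcal F_j)=j+n(1-h_j)\ \text{ on alert}. \tag{8}$$
For the second kind of alert, the last identity uses $\mathbb E(q\mid k)=2k$ and the uniform law of $k$ on $\{j,\dots,n-1\}$.

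Take $a_j=h_j/2$ and $x=Z+a-\mathbb E(Z+a)$. By (8), $\sum_jx_j=-(q-n)(1-1/J)$. As $Q\to\infty$,
$$\sum_j\mathrm{Cov}(Z_j,h_j)=-\frac{Q-1}{2Q}\to-\frac12,\qquad \sum_j\mathrm{Var}(h_j)=\mathbb Eh_q-\frac1Q\to\frac16+\frac12=\frac23 .$$
The first and third kinds of alert contribute $1/6$ and $1/2$, respectively. Also $\theta\,\mathrm{Var}(q)\{1-(1-1/J)^2\}\to1/6$. Hence
$$\mathbb E\|x\|^2=\Pi^{\rm HH}-\frac12+\frac14\cdot\frac23+\frac16+o(1)=\Pi^{\rm HH}-\frac16+o(1). \tag{9}$$

It remains to make $y=V^{-1}x$ valid. Put $\theta'=\theta(1-1/J)=1/Q+O(Q^{-2})$. On alert, (8) gives
$$\bar y_j=\frac{h_j}2-\frac{j-1/2}Q+\theta'(j-nh_j)=O(1/Q).$$
On each alert of the second kind, set $z_j=\bar y_j$ and $z_{j+n}=-\bar y_j$. Let all other entries of $z$ be zero, and put
$$\xi^{(1)}=z-\frac{1(\text{open})}{\Pr(\text{open})}\,\mathbb Ez .$$
This vector has mean zero, entries of size $O(1/Q)$, and coordinate sum zero. Moreover, $y-\xi^{(1)}$ satisfies the conditional mean requirement on alerts of the second kind.

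The other alerts occur at most twice per cluster and have probability at most $1/Q$ in each period. Also $\Pr(\mathcal E_j^c)\ge(n-1)/Q$. By (4), $\xi^{(2)}=T(y-\xi^{(1)})$ therefore satisfies $\sum_j|\xi_j^{(2)}|=O(1/Q)$.

With $\xi=\xi^{(1)}+\xi^{(2)}$, the vector $y-\xi$ is valid and
$$\xi'V\xi=\sum_j\xi_j^2+\tau^2\Big(\sum_j\xi_j\Big)^2=O(1/Q).$$
Lemma 1(iii) and (9) give $\Pi^{\rm HH}-\Pi^*\le1/6+o(1)$. The HH-ANT loss tends to $1/4$, and (3) supplies the reverse inequality. ∎
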